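\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx,booktabs}
\usepackage{hyperref}

\def\R{\mathbb{R}}
\def\emptyset{\varnothing}
\def\bX{\boldsymbol{X}}
\def\opt{\mathit{OPT}}
\def\hopt{\overline{\mathit{OPT}}}
\def\rbal{\textsf{RBal}}
\def\ext{\textsf{Extract}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\title{Optimal Approximation of Subadditive Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax load balancing is a basic problem of set function optimization.
For $n$ elements and nondecreasing subadditive costs, the known approximation factor depends on the curvatures of the costs and is linear in $n$ in the worst case.
We present a replica-balancing algorithm that achieves a factor of $O(\sqrt{n/\ln n})$ in randomized polynomial time, using only value queries.
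This matches the lower bound known for submodular costs.
More generally, the algorithm achieves $O(\sqrt{n/\lambda})$ in time $e^{O(\lambda)}$ times a polynomial, and we show that this trade-off is optimal already for two machines.
We also prove that the best factor for deterministic polynomial-time algorithms is $\Theta(n/\ln n)$.
\end{abstract}

\section{Introduction}

A set function assigns a cost to every subset of a finite set $V=\{1,\ldots,n\}$.
In minimax load balancing, each of $m$ machines has its own set function, and $V$ must be divided among the machines so that the largest cost is small.
The difficulty depends on the class of the functions.
For modular functions, Lenstra, Shmoys and Tardos \cite{LST90} gave a $2$-approximation algorithm.
For submodular load balancing (SMLB) with nondecreasing costs, Svitkina and Fleischer \cite{SF11} proved that polynomially many value queries cannot give a factor of $o(\sqrt{n/\ln n})$.
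They matched this bound for identical machines, and obtained $O(\sqrt{n\ln n})$ in general.
Wei \textit{et al.}~\cite{WIWBB15} gave bounds for SMLB in terms of curvature.

Subadditive functions form a much larger class, which includes facility location and spanning tree costs.
Nagano and Kishimoto \cite{NK19} studied subadditive load balancing (SALB) and extended the curvature analysis to it.
Their main theorem \cite[Theorem 5]{NK19} gives, for nondecreasing costs, the factor $2\Gamma$, where
\begin{align}\label{eq:gamma}
\Gamma=\max_{j:\,S_j^*\neq\emptyset}\ \frac{|S_j^*|}{1+(|S_j^*|-1)(1-\kappa_{g_j}(S_j^*))},
\end{align}
$(S_1^*,\ldots,S_m^*)$ is an optimal partition, and $\kappa_{g_j}$ is the curvature of the $j$-th cost function.
One vanishing marginal cost makes the curvature equal to $1$, so $\Gamma$ can be of order $n$.
We know of no earlier bound of the form $n^{1-\Omega(1)}$ for SALB with value queries.

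The usual routes to square-root factors are not available here.
The algorithms of \cite{SF11} rely on submodular function minimization.
Subadditive functions have sketches of accuracy $\widetilde{O}(\sqrt n)$, but the construction of Badanidiyuru \textit{et al.}~\cite{BDFKNR12} uses demand queries.
So does the recent algorithm of Chen \textit{et al.}~\cite{CFHLZ26} for the max-min counterpart of SALB.

We first present the replica-balancing algorithm, which achieves $O(\sqrt{n/\ln n})$ for the nondecreasing SALB in randomized polynomial time (Theorem \ref{th:main}).
Thus, up to a constant, the worst-case factor in terms of $n$ is the same for subadditive and submodular costs.
Together with a standard rounding step, this replaces $2\Gamma$ by
\[
\min\bigl\{\Gamma+1,\ O(\sqrt{n/\ln n})\bigr\}
\]
(Corollary \ref{cor:main}).
The algorithm runs a Markov chain that is not required to mix.
Its analysis builds on the locally stationary distributions of Liu \textit{et al.}~\cite{LMRRW24}.

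We then prove matching lower bounds with only two machines.
The displayed factor is optimal up to a constant as a function of both $n$ and $\Gamma$, and our trade-off between time and accuracy is optimal up to a constant in the exponent.
Without randomness, the optimal polynomial-time factor is $\Theta(n/\ln n)$.

Finally, the analysis also covers approximately nondecreasing costs, such as those of the multi-robot routing problem considered in \cite{NK19}.

\section{Subadditive functions and the load balancing problem}

\subsection{Set functions and curvature}

Write $[n]=\{1,\ldots,n\}$ and let $V=[n]$ with $n\ge2$.
All cost functions $g:2^V\to\R$ in this paper are nonnegative and satisfy $g(\emptyset)=0$.
We call $g$ \textit{subadditive} if $g(S\cup S')\le g(S)+g(S')$ for all $S,S'\subseteq V$, and \textit{nondecreasing} if $g(S)\le g(S')$ whenever $S\subseteq S'$.
Marginal costs are written $g(i\,|\,S)=g(S\cup\{i\})-g(S)$.
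If $g$ is nondecreasing and positive on singletons, its \textit{curvature} at a nonempty set $S$ is
\[
\kappa_g(S)=1-\min_{A\subseteq S,\ i\in A}\frac{g(i\,|\,A\setminus\{i\})}{g(\{i\})}.
\]
Positivity on singletons is assumed only in statements involving $\Gamma$.
An algorithm accesses $g$ through \textit{value queries}, each of which returns $g(S)$ for one set $S$.

\subsection{Subadditive load balancing}

An \textit{$m$-partition} of a set is a list of $m$ disjoint, possibly empty, subsets that cover it.
Given subadditive $g_1,\ldots,g_m$, the \textit{load} of $(S_1,\ldots,S_m)$ is $\max_j g_j(S_j)$.
SALB asks for an $m$-partition of $V$ of minimum load, and we denote this minimum by $\opt$.
In the \textit{nondecreasing SALB}, every $g_j$ is nondecreasing.

A set $W$ is \textit{$B$-light} for $g$ if $g(A)\le B$ for all $A\subseteq W$.
Let $\hopt$ be the least $B$ for which $V$ has an $m$-partition whose $j$-th part is $B$-light for $g_j$ for every $j$.
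In the nondecreasing SALB we have $\hopt=\opt$.

\section{An algorithm for SALB}\label{sec:algo}

As in \cite{SF11}, we reduce load balancing to a problem on one machine: given that a light set of size $k$ exists, find a cheap set of size $\Omega(k)$.
Our solution of that problem has three ingredients.
\begin{itemize}
\item We maintain several candidate sets, called \textit{replicas}. Each replica is attracted to the elements that the others contain, and is penalized for its cost.
\item The total attraction is small, so the replicas remain cheap.
\item Adding any part of a $B$-light set raises a cost by at most $B$. We show that such a penalty is too weak to offset the attraction until the replicas are large.
\end{itemize}
Coupled replicas have been used as an annealing heuristic by Baldassi \textit{et al.}~\cite{Bal16}.
Our coupling is a perturbed P\'olya urn.

\subsection{The replica-balancing algorithm}

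Fix an integer $\lambda$ with $\ln n\le\lambda\le n$ and a failure probability $\delta\in(0,1)$.

\paragraph{Extracting a set for one machine.}
The subroutine $\ext(g,U,k,B)$ receives a subadditive function $g$, a set $U\subseteq V$ of size $u$, an integer $k\in[u]$, and a budget $B>0$.
Put $\alpha=\max\{1,\sqrt{u/\lambda}\}$.
A set $X\subseteq U$ is \textit{acceptable} if
\begin{align}\label{eq:acc}
|X|\ge k/64\qquad\text{and}\qquad g(X)\le1920\,\alpha B .
\end{align}
The subroutine returns an acceptable set or fails.
If $k<128\lambda$, it uses the enumeration in Step 0 below.
Otherwise it splits $U$ into $k$ possibly empty \textit{blocks} $U_1,\ldots,U_k$, and runs the following chain with
\[
N=\Bigl\lfloor\frac{k}{16\lambda}\Bigr\rfloor\ \text{ replicas for }\ T=n^6\,8^{\lambda}\ \text{ steps}.
\]

\paragraph{Construction of the chain.}
Let $\ell(i)$ be the index of the block containing $i$.
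A \textit{state} is a tuple $\bX=(X_1,\ldots,X_N)$ of subsets of $U$, each having at most one element in each block.
For a state, define the counts
\[
c_i=|\{a: i\in X_a\}|,\qquad b_\ell=|\{a: X_a\cap U_\ell=\emptyset\}|,
\]
and let $c_i^{-a}$ and $b_\ell^{-a}$ be the same counts with replica $a$ left out.
Set $\phi(x)=(1+\sqrt x)^2$.

The \textit{update} at $(a,i)\in[N]\times U$ does nothing if $X_a$ contains an element of $U_{\ell(i)}$ other than $i$.
Otherwise it replaces $X_a$ by $X_a\cup\{i\}$ with probability $\omega/(1+\omega)$, and by $X_a\setminus\{i\}$ with probability $1/(1+\omega)$, where
\begin{align}\label{eq:odds}
\omega=\frac{\phi(c_i^{-a}+1)}{b_{\ell(i)}^{-a}+1}\,\exp\Bigl(-\frac{\lambda}{B}\,g(i\,|\,X_a\setminus\{i\})\Bigr).
\end{align}

\medskip\noindent
\begin{tabularx}{\textwidth}{lX}
\toprule
\multicolumn{2}{l}{\textbf{Algorithm} $\ext(g,U,k,B)$}\\
\midrule
\textbf{0}: & If $k<128\lambda$, set $h:=\lceil k/\alpha\rceil$. Choose $\lfloor k/h\rfloor$ disjoint $h$-element subsets of $U$, each of cost at most $B$, one after another by exhaustive search. Return their union, or fail if a search finds nothing.\\
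\textbf{1}: & Otherwise, put each element of $U$ into one of $k$ blocks, independently and uniformly at random. Set $\bX:=(\emptyset,\ldots,\emptyset)$.\\
\textbf{2}: & Repeat $T$ times: apply the update at a uniformly random pair in $[N]\times U$.\\
\textbf{3}: & If some visited state had an acceptable replica, return that replica. Otherwise fail.\\
\bottomrule
\end{tabularx}

\paragraph{Balancing the machines.}
For a given budget $B$, the machines take turns extracting sets from the unassigned elements.
We call one execution of Step 2 below a \textit{round}.

\medskip\noindent
\begin{tabularx}{\textwidth}{lX}
\toprule
\multicolumn{2}{l}{\textbf{Algorithm} $\rbal_B(g_1,\ldots,g_m)$}\\
\midrule
\textbf{0}: & Start with $U:=V$ and with $S_1,\ldots,S_m$ empty.\\
\textbf{1}: & If $|U|\le\lambda$, compute an $m$-partition of $U$ of minimum load, add its $j$-th part to $S_j$ for every $j$, and output $(S_1,\ldots,S_m)$.\\
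\textbf{2}: & Set $u_0:=|U|$. For $j=1,\ldots,m$ in turn, do the following. For each $k\in[\,|U|\,]$, make $\lceil8\ln(mn/\delta)\rceil$ independent calls to $\ext(g_j,U,k,B)$. Then move a largest of all the returned sets, if there is one, from $U$ to $S_j$.\\
\textbf{3}: & If $|U|>\frac{64}{65}u_0$, fail. Otherwise go to Step 1.\\
\bottomrule
\end{tabularx}

\medskip\noindent
Step 1 takes $O(m3^\lambda)$ operations by dynamic programming.
Indeed, the least load $D_j(A)$ of a partition of $A\subseteq U$ among the first $j$ machines satisfies $D_1=g_1$ and $D_j(A)=\min_{A'\subseteq A}\max\{D_{j-1}(A\setminus A'),\,g_j(A')\}$.

\paragraph{Choosing the budget.}
Let $\tau=\max_{i\in V}\min_{j\in[m]}g_j(\{i\})$, and let $\mathcal{S}^{(0)}$ assign each $i$ to a machine minimizing $g_j(\{i\})$.
By subadditivity, every part of $\mathcal{S}^{(0)}$ is $n\tau$-light, so $\tau\le\hopt\le n\tau$.
If $\tau=0$, then $\mathcal{S}^{(0)}$ has load $0$ and we return it.
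Otherwise, the algorithm \rbal{} runs $\rbal_B$ for $B=\tau,2\tau,\ldots,2^{\lceil\log_2n\rceil}\tau$, and returns the best of $\mathcal{S}^{(0)}$ and the partitions found.

\subsection{Analysis of the replica-balancing algorithm}

\begin{theorem}\label{th:main}
Let $g_1,\ldots,g_m$ be subadditive, let $\lambda$ be an integer with $\ln n\le\lambda\le n$, and let $C=5\cdot10^5$.
The algorithm \rbal{} runs in time $e^{O(\lambda)}\,\mathrm{poly}(n,m,\ln(1/\delta))$.
With probability at least $1-\delta$, it returns an $m$-partition of load at most $C\sqrt{n/\lambda}\cdot\hopt$.

In particular, for $\lambda=\lceil\ln n\rceil$ it is a randomized polynomial-time $C\sqrt{n/\ln n}$-approximation algorithm for the nondecreasing SALB.
\end{theorem}

Most of the work lies in the following guarantee for the subroutine.

\begin{lemma}\label{lem:extract}
The subroutine $\ext(g,U,k,B)$ runs in time $e^{O(\lambda)}\,\mathrm{poly}(n)$.
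If $U$ contains a $B$-light set of size $k$, it returns an acceptable set with probability at least $1/8$.
\end{lemma}

To analyze the chain, assume $k\ge128\lambda$ and fix the blocks. Then
\begin{align}\label{eq:N}
N\ge8\qquad\text{and}\qquad\frac{k}{18\lambda}\le N\le\frac{k}{16\lambda}\le\frac{n}{16}.
\end{align}
Let $L=\sqrt{uNk}$, let $P_{a,i}$ be the transition matrix of the update at $(a,i)$, and let $\nu_t$ be the distribution of the state after $t$ steps.
Measures are written as row vectors.

\paragraph{The cost of the replicas.}
Define the weights
\[
w_0(\bX)=\prod_{\ell=1}^k\frac{b_\ell!}{N!}\ \prod_{i\in U}\prod_{h=1}^{c_i}\phi(h),\qquad
w(\bX)=w_0(\bX)\exp\Bigl(-\frac\lambda B\sum_{a=1}^Ng(X_a)\Bigr).
\]
Adding $i$ to a replica $X_a$ that misses the block of $i$ multiplies $w_0$ by $\phi(c_i^{-a}+1)/(b_{\ell(i)}^{-a}+1)$.
By \eqref{eq:odds}, each update therefore chooses among its possible outcomes in proportion to $w$.
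In particular, $wP_{a,i}=w$.
The initial state has $w=1$.

\begin{lemma}\label{lem:cost}
We have $\sum_{\bX}w_0(\bX)\le e^{6L}$.
Moreover, for every $t$, with probability at least $15/16$ under $\nu_t$,
\begin{align}\label{eq:cost}
\frac1N\sum_{a=1}^Ng(X_a)\le30\,\alpha B.
\end{align}
\end{lemma}

\begin{proof}
A feasible vector $(c_i)_{i\in U}$ determines the numbers $b_\ell$, and is realized by exactly $\prod_\ell\bigl(N!/(b_\ell!\prod_{i\in U_\ell}c_i!)\bigr)$ states.
Their total $w_0$-weight is
\[
\prod_{i\in U}\prod_{h=1}^{c_i}\frac{\phi(h)}{h}
\le\exp\Bigl(\sum_{i\in U}\sum_{h=1}^{c_i}\frac{2}{\sqrt h}\Bigr)
\le\exp\Bigl(4\sum_{i\in U}\sqrt{c_i}\Bigr)\le e^{4L}.
\]
The last step uses the Cauchy--Schwarz inequality and $\sum_ic_i\le Nk$.
The number of feasible vectors is at most
\[
\binom{u+Nk}{u}=\sum_{h\ge0}\binom uh\binom{Nk}h\le\sum_{h\ge0}\Bigl(\frac{L^h}{h!}\Bigr)^2\le e^{2L}.
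\]
This proves the first claim.

We have $\nu_0\le w$ pointwise, and every update preserves $w$. Hence $\nu_t\le w$ for all $t$.
The event $\frac\lambda B\sum_ag(X_a)>7L$ thus has probability at most $e^{-7L}\sum_{\bX}w_0(\bX)\le e^{-L}\le1/16$.
Outside this event, \eqref{eq:N} gives
\[
\frac1N\sum_ag(X_a)\le\frac{7B}{\lambda}\sqrt{\frac{uk}{N}}\le7B\sqrt{\frac{18u}{\lambda}}\le30\,\alpha B.\qedhere
\]
\end{proof}

\paragraph{Local stationarity.}
The chain may remain far from its stationary distribution.
Nevertheless, there is a time at which no update changes the distribution much.
The next lemma is a discrete-time form of the entropy argument in \cite[Theorem 1.3]{LMRRW24}.

\begin{lemma}\label{lem:local}
Let $\varepsilon_t=\sum_{a,i}\|\nu_t-\nu_tP_{a,i}\|_1$. There is a $t<T$ with $\varepsilon_t\le e^{-\lambda}/4$.
\end{lemma}

\begin{proof}
For a distribution $\nu$, put $\Phi(\nu)=\sum_{\bX}\nu(\bX)\ln(\nu(\bX)/w(\bX))$.
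Then $\Phi(\nu_0)=0$.
Jensen's inequality, $w\le w_0$ and Lemma \ref{lem:cost} give $\Phi(\nu)\ge-\ln\sum_{\bX}w(\bX)\ge-6L$.

The update $P_{a,i}$ divides the states into classes of size one or two.
On each class, $\nu$ and $\nu P_{a,i}$ have the same mass, and $\nu P_{a,i}/w$ is constant. Therefore
\[
\Phi(\nu)-\Phi(\nu P_{a,i})=\sum_{\bX}\nu(\bX)\ln\frac{\nu(\bX)}{(\nu P_{a,i})(\bX)}\ge\frac12\|\nu-\nu P_{a,i}\|_1^2
\]
by Pinsker's inequality.
The distribution $\nu_{t+1}$ is the average of the $Nu$ distributions $\nu_tP_{a,i}$.
By the convexity of $\Phi$ and the Cauchy--Schwarz inequality,
$\Phi(\nu_t)-\Phi(\nu_{t+1})\ge\varepsilon_t^2/(2N^2u^2)$.
Summing over $0\le t<T$, and using $Nu\le n^2/16$ and $L\le n^2$, we obtain
\[
\min_{t<T}\varepsilon_t^2\le\frac{12N^2u^2L}{T}\le\frac{12}{256}\,8^{-\lambda}\le\frac{e^{-2\lambda}}{16}.\qedhere
\]
\end{proof}

We next compare a locally stationary measure with a product measure.
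The argument is a one-sided analogue of the bounded perturbation principle of Holley and Stroock \cite{HS87}.

\begin{lemma}\label{lem:dom}
Let $\mu$ be the distribution of a random subset of a finite set $F$ that contains each $r\in F$ independently with probability $q_r\in(0,1)$.
Let $H:2^F\to\R$ satisfy $H(Y')\le H(Y)+\lambda$ whenever $Y\subseteq Y'$.
Let $K_r$ be the transition matrix that moves from $Y$ to $Y\setminus\{r\}$ or $Y\cup\{r\}$, with probabilities proportional to $\mu e^{-H}$.
Then, for every nonnegative measure $\sigma$ on $2^F$ and every family $\mathcal{D}\subseteq2^F$ closed under taking subsets,
\[
\sigma(\mathcal{D})\le e^\lambda\Bigl(\mu(\mathcal{D})\,\|\sigma\|_1+\sum_{r\in F}\|\sigma-\sigma K_r\|_1\Bigr).
\]
\end{lemma}

\begin{proof}
Put $H^-(Y)=\min_{A\subseteq Y}H(A)$ and $\rho=e^{H-H^-}$.
Then $H^-$ is nonincreasing and $1\le\rho\le e^\lambda$.
For a nonincreasing function $\psi:2^F\to[0,1]$, define
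\[
(E_r\psi)(Y)=(1-q_r)\,\psi(Y\setminus\{r\})+q_r\,\psi(Y\cup\{r\}).
\]
This function is again nonincreasing, with values in $[0,1]$.

We claim that $\langle\sigma K_r,\ \rho\cdot(\psi-E_r\psi)\rangle\le0$.
Consider a pair $Y$, $Y\cup\{r\}$ with $r\notin Y$, and let $\Delta=\psi(Y)-\psi(Y\cup\{r\})\ge0$.
On this pair, $\psi-E_r\psi$ takes the values $q_r\Delta$ and $-(1-q_r)\Delta$, and $\sigma K_r$ is a nonnegative multiple of $\mu e^{-H}$.
The pair therefore contributes a nonnegative multiple of
\[
q_r(1-q_r)\,\Delta\,\bigl(e^{-H^-(Y)}-e^{-H^-(Y\cup\{r\})}\bigr)\le0,
\]
which proves the claim.
Since $|\rho\cdot(\psi-E_r\psi)|\le e^\lambda$, it follows that
\[
\langle\sigma,\rho\cdot\psi\rangle\le\langle\sigma,\rho\cdot E_r\psi\rangle+e^\lambda\|\sigma-\sigma K_r\|_1 .
\]
Start with the indicator function of $\mathcal{D}$, and apply this inequality for each $r\in F$ in turn, replacing $\psi$ by $E_r\psi$ each time.
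The last function is the constant $\mu(\mathcal{D})$.
The lemma now follows from $1\le\rho\le e^\lambda$.
\end{proof}

\paragraph{The size of the replicas.}
Suppose that $R\subseteq U$ is $B$-light, has at most one element in each block, and satisfies $|R|\ge k/2$.
The algorithm does not know $R$.
For a state $\bX$ and a replica $a$, let
\[
F_a=\{r\in R: X_a\cap U_{\ell(r)}\subseteq\{r\}\}.
\]
Note that $X_a\cap R\subseteq F_a$. For $r\in F_a$, put
\[
p_{a,r}=\frac{c_r^{-a}+1}{c_r^{-a}+b_{\ell(r)}^{-a}+2},\qquad
q_{a,r}=\frac{\phi(c_r^{-a}+1)}{\phi(c_r^{-a}+1)+b_{\ell(r)}^{-a}+1},
\]
so that $0<p_{a,r}<q_{a,r}<1$.
Here $p_{a,r}$ is Laplace's estimate of the frequency of $r$ from the other replicas, and $q_{a,r}$ is the probability that the update would use if all costs were zero.
The \textit{score} of replica $a$ is the log-likelihood ratio
\[
s_a(\bX)=\sum_{r\in X_a\cap R}\ln\frac{p_{a,r}}{q_{a,r}}+\sum_{r\in F_a\setminus X_a}\ln\frac{1-p_{a,r}}{1-q_{a,r}}.
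\]
We show that local stationarity makes all scores small, and that small scores force large replicas.

\begin{lemma}\label{lem:score}
Let $t$ be as in Lemma \ref{lem:local}.
With probability at least $11/16$ under $\nu_t$, we have $s_a\le2\lambda$ for all $a\in[N]$.
\end{lemma}

\begin{proof}
Fix $a$. Divide the states into \textit{fibers} by fixing $X_a\setminus R$ and all other replicas.
On a fiber, the set $F=F_a$ and the numbers $p_{a,r}$ and $q_{a,r}$ are constant, and $Y=X_a\cap R$ ranges over all subsets of $F$.
Let $\mu$ and $\mu'$ be the product distributions on $2^F$ with marginals $q_{a,r}$ and $p_{a,r}$, respectively.

The weight $w_0$ is a product over the blocks, and the elements of $F$ lie in different blocks.
So $w_0$ is proportional to $\mu$ on the fiber, and $w$ is proportional to $\mu e^{-H}$, where
$H(Y)=\frac\lambda B\,g((X_a\setminus R)\cup Y)$.
For $Y\subseteq Y'\subseteq F$, subadditivity and the lightness of $R$ give
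\[
H(Y')\le H(Y)+\frac\lambda B\,g(Y'\setminus Y)\le H(Y)+\lambda.
\]
On the fiber, $s_a=\ln(\mu'(Y)/\mu(Y))$.
This is a nonincreasing function of $Y$, because $p_{a,r}<q_{a,r}$.
Hence $\mathcal{D}=\{Y:s_a>2\lambda\}$ is closed under taking subsets, and $\mu(\mathcal{D})\le e^{-2\lambda}\mu'(\mathcal{D})\le e^{-2\lambda}$.

For $r\in R$, the update $P_{a,r}$ maps each fiber to itself.
It acts there as $K_r$ if $r\in F$, and as the identity otherwise.
Apply Lemma \ref{lem:dom} to the restriction of $\nu_t$ to each fiber, and add the results. This gives
\[
\nu_t(s_a>2\lambda)\le e^{-\lambda}+e^\lambda\sum_{r\in R}\|\nu_t-\nu_tP_{a,r}\|_1 .
\]
The sum over $a$ is at most $Ne^{-\lambda}+e^\lambda\varepsilon_t\le\frac1{16}+\frac14$, since $N\le n/16$ and $\lambda\ge\ln n$.
\end{proof}

\begin{lemma}\label{lem:size}
Every state satisfies
$\displaystyle\sum_{a=1}^Ns_a\ge\frac k4-\frac4N\sum_{a=1}^N|X_a|$.
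\end{lemma}

\begin{proof}
Fix $r\in R$, and write $c=c_r$, $b=b_{\ell(r)}$, $z=c+b+1$ and $d=\phi(c)-c=2\sqrt c+1$.
The element $r$ contributes to the scores of two kinds of replicas.

For each of the $c$ replicas that contain $r$, we have $p_{a,r}=c/z$ and $q_{a,r}=\phi(c)/(z+d)$. The contribution is
\[
\ln\Bigl(1+\frac dz\Bigr)-\ln\frac{\phi(c)}c\ge\ln\Bigl(1+\frac dz\Bigr)-\frac2{\sqrt c}.
\]
For each of the $b$ replicas that miss the block of $r$, we have $1-p_{a,r}=b/z$ and $1-q_{a,r}=b/(\phi(c+1)+b)$.
Since $\phi(c+1)+b\ge z+d$, the contribution is at least $\ln(1+d/z)$.

We use $x-x^2/2\le\ln(1+x)\le x$ for $x\ge0$, and $d^2+2d=4c+8\sqrt c+3\le8(c+1)$.
The total contribution of $r$ is then at least
\[
(z-1)\ln\Bigl(1+\frac dz\Bigr)-2\sqrt c
\ \ge\ d-\frac{d^2}{2z}-\frac dz-2\sqrt c
\ \ge\ 1-\frac{4(c+1)}z .
\]
As $z\le N+1$, we have $(c+1)/z=1-b/z\le(N-b+1)/(N+1)\le(N-b+1)/N$.
The elements of $R$ lie in different blocks, so summing over $r$ gives
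\[
\sum_as_a\ge|R|\Bigl(1-\frac4N\Bigr)-\frac4N\sum_{\ell=1}^k(N-b_\ell).
\]
Finally, $|R|\ge k/2$, $N\ge8$, and $\sum_\ell(N-b_\ell)=\sum_a|X_a|$.
\end{proof}

\paragraph{The approximation factor.}
We now combine the bounds on cost and size.

\begin{proof}[Proof of Lemma \ref{lem:extract}]
We first bound the running time. For Steps 1--3 the bound follows from the choice of $T$.
In Step 0, we have $\binom uh\alpha^{-2h}\le(1+\alpha^{-2})^u\le e^\lambda$.
Also $h\le1+k/\alpha$ gives $\alpha^{2h}\le\alpha^2e^{2k(\ln\alpha)/\alpha}\le ne^k$.
Each search therefore examines at most $ne^{129\lambda}$ sets.

Now let $W\subseteq U$ be $B$-light with $|W|=k$.
Suppose that $k<128\lambda$.
Before each search, at most $k-h$ elements have been chosen, so $h$ elements of $W$ remain and the search succeeds.
The union has size $h\lfloor k/h\rfloor\ge k/2$ and cost at most $(k/h)B\le\alpha B$, so it is acceptable.

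Suppose that $k\ge128\lambda$.
The expected number of blocks that miss $W$ is $k(1-1/k)^k\le k/e$.
By Markov's inequality, $W$ meets at least $k/2$ blocks with probability at least $1-2/e>1/4$.
Condition on such blocks, and form $R$ by choosing one element of $W$ from each block that it meets.

Let $t$ be as in Lemma \ref{lem:local}.
By Lemmas \ref{lem:cost} and \ref{lem:score}, with probability at least $5/8$ the state at time $t$ satisfies both \eqref{eq:cost} and $\sum_as_a\le2\lambda N\le k/8$.
By Lemma \ref{lem:size}, the replicas then have average size at least $k/32$.
Every replica has size at most $k$, so at least $N/64$ of them have size at least $k/64$.
By \eqref{eq:cost}, one of these costs at most $64\cdot30\,\alpha B$, and is thus acceptable.

The success probability is at least $\frac14\cdot\frac58=\frac5{32}$.
It remains at least $1/8$ if each random choice is implemented with total variation error at most $1/(32(T+n))$ per element or step, so finite precision suffices.
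\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Step 3, each run of $\rbal_B$ has at most $n$ rounds. The time bound follows from Lemma \ref{lem:extract}.

We may assume $\tau>0$. Consider a budget with $\hopt\le B\le2\,\hopt$, which is among those tried.
Fix an $m$-partition $(W_1,\ldots,W_m)$ of $V$ in which each $W_j$ is $B$-light for $g_j$.
At a turn of machine $j$, the set $W_j\cap U$ is $B$-light.
If it is nonempty, apply Lemma \ref{lem:extract} with $k=|W_j\cap U|$.
Given the history, the machine receives at least $|W_j\cap U|/64$ elements, except with probability at most $(7/8)^{8\ln(mn/\delta)}\le\delta/(mn)$.
With probability at least $1-\delta$ this holds at every turn, which we now assume.

Let $U'$ be the set left unassigned after a round that began with $u_0$ elements.
Since $U'\subseteq U$ throughout the round,
\[
u_0-|U'|\ge\sum_{j=1}^m\frac{|W_j\cap U'|}{64}=\frac{|U'|}{64}.
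\]
Thus $|U'|\le\frac{64}{65}u_0$, and the run does not fail.

Number the rounds $h=0,1,\ldots$.
In round $h$ we have $\lambda<u_0\le(64/65)^hn$, so every call has $\alpha\le(64/65)^{h/2}\sqrt{n/\lambda}$.
Each machine receives at most one set in the round, and that set satisfies the cost bound in \eqref{eq:acc}.
The partition computed in Step 1 has load at most $B$, since $(W_j\cap U)_{j\in[m]}$ is a candidate.
By subadditivity and $\sqrt{64/65}\le1-1/130$,
\[
g_j(S_j)\le B+1920\,B\sqrt{\frac n\lambda}\,\sum_{h\ge0}\Bigl(\frac{64}{65}\Bigr)^{h/2}
\le(1+1920\cdot130)\,B\sqrt{\frac n\lambda}\le C\sqrt{\frac n\lambda}\cdot\hopt.\qedhere
\]
\end{proof}

\subsection{Combination with the curvature bound}

When $\Gamma$ is small, the modular relaxation of \cite{NK19,WIWBB15} gives the better bound.
We sharpen it slightly with the additive form of the rounding theorem of \cite{LST90}, which states the following for nonnegative modular costs.
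If a fractional assignment has load at most $y$ and uses only element--machine pairs of cost at most $\theta$, then an integral assignment of load at most $y+\theta$ can be found in polynomial time.

\begin{cor}\label{cor:main}
The nondecreasing SALB has a randomized polynomial-time algorithm that achieves the factor $\min\{\Gamma+1,\ C\sqrt{n/\ln n}\}$ with probability at least $1-\delta$.
\end{cor}

\begin{proof}
We recall the estimate of \cite[Lemma 7]{NK19}.
Building $S$ one element at a time, starting from $i\in S$, gives $g(S)\ge g(\{i\})+(1-\kappa_g(S))\sum_{i'\in S\setminus\{i\}}g(\{i'\})$.
Summing over $i$, with $g=g_j$ and $S=S_j^*$, yields $\sum_{i\in S_j^*}g_j(\{i\})\le\Gamma\cdot\opt$.

Use the modular costs $g_j(\{i\})$.
For each of their at most $mn$ values $\theta$, compute an optimal fractional assignment on the pairs of cost at most $\theta$, if one exists, and round it.
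For $\theta=\max_j\max_{i\in S_j^*}g_j(\{i\})\le\opt$, the modular load of the result is at most $(\Gamma+1)\,\opt$.
By subadditivity, so is its true load.
Return the best of these partitions and the output of \rbal{}.
\end{proof}

Since $\Gamma\ge1$, this factor never exceeds the factor $2\Gamma$ of \cite{NK19}.

\section{Intractability of better approximation}\label{sec:lb}

The lower bound of \cite{SF11} already shows that the order $\sqrt{n/\ln n}$ is optimal.
For subadditive costs we prove more precise bounds with only two machines.
In contrast, SMLB with two machines has a $2$-approximation, obtained by minimizing the submodular function $f_1(S)+f_2(V\setminus S)$.

\subsection{Randomized algorithms}

We use the hidden-set method of \cite{GHIM09,SF11}.
As in Iyer \textit{et al.}~\cite{IJB13}, a modular term controls the curvature.

\begin{theorem}\label{th:rand}
Let $\beta\in[n]$. Suppose that an algorithm makes at most $Q$ value queries and, with probability at least $1/2$, achieves the factor $n/(10\beta)$ on each instance of the nondecreasing SALB with $m=2$ and $\Gamma\le5n/\beta$.
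Then $Q\ge\frac14e^{\beta^2/(2n)}-2$.
\end{theorem}

\begin{proof}
For $R\subseteq V$, define
\begin{align}\label{eq:hard}
h_R(S)=3\min\{|S|,\beta\}+\mathrm{median}\bigl\{2|S\setminus R|-\beta,\ |S|,\ 2|S\setminus R|+\beta\bigr\}
\end{align}
and $g_R(S)=h_R(S)+\beta|S|/n$.
The function $h_R$ is nondecreasing and subadditive, and equals $4$ on singletons (see \S A.1).
So $g_R$ has marginal costs at least $\beta/n$ and singleton costs at most $5$, which gives $1-\kappa_{g_R}(S)\ge\beta/(5n)$.
Also $g_R(R)\le5\beta$.
The instance $(g_R,g_{V\setminus R})$ therefore has $\Gamma\le5n/\beta$ and $\opt\le5\beta$.

Call $S$ \textit{balanced} if $\bigl||S\cap R|-|S\setminus R|\bigr|\le\beta$.
On balanced sets, both functions equal
\[
g_0(S)=3\min\{|S|,\beta\}+(1+\beta/n)|S|.
\]
Choose $R\subseteq V$ uniformly at random.
By Hoeffding's inequality, a fixed set is unbalanced with probability at most $2e^{-\beta^2/(2n)}$.

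Fix the random bits of the algorithm and answer its queries by $g_0$.
If all its queries and both output parts are balanced, it behaves in the same way on $(g_R,g_{V\setminus R})$.
The larger output part then costs more than $n/2$, so the factor $n/(10\beta)$ is not achieved.
The success probability, averaged over $R$, is thus at most $2(Q+2)e^{-\beta^2/(2n)}$, and this must be at least $1/2$.
\end{proof}

There are two consequences for large $n$.
First, let $C\le\gamma\le\sqrt{n/\ln n}$.
Take $\beta=\lfloor n/(10\gamma)\rfloor$ above and $\lambda=\lceil C^2n/\gamma^2\rceil$ in Theorem \ref{th:main}.
For $2\le m\le\mathrm{poly}(n)$, the factor $\gamma$ then has query complexity $\exp(\Theta(n/\gamma^2))$.

Second, let $\Gamma_0\ge5$, and take $\beta=\lceil\max\{5n/\Gamma_0,\ c\sqrt{n\ln n}\}\rceil$ for a sufficiently large constant $c$.
On instances with $\Gamma\le\Gamma_0$, every algorithm with polynomially many queries has factor $\Omega(\min\{\Gamma_0,\sqrt{n/\ln n}\})$.
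This matches Corollary \ref{cor:main}.

\subsection{Deterministic algorithms}

Badanidiyuru \textit{et al.}~\cite{BDFKNR12} proved a nearly linear lower bound for deterministic sketching with value queries.
Load balancing has a similar obstruction.

\begin{theorem}\label{th:det}
A deterministic algorithm for the nondecreasing SALB that makes at most $Q$ value queries has factor greater than $n/(4\lceil\log_2(4Q+12)\rceil)$, even for $m=2$.
Conversely, the factor $O(n/\ln n)$ is achievable in deterministic polynomial time for every $m$.
\end{theorem}

\begin{proof}
Let $\beta=\lceil\log_2(4Q+12)\rceil$, and answer $\beta+|S|$ to every nonempty query $S$.
Let $\mathcal{A}$ consist of $V$, the nonempty queries and the nonempty output parts.
Then $|\mathcal{A}|\le Q+3\le2^\beta/4$.

There is a set $R\subseteq V$ with the following property.
For all $h\ge0$ and $A_0,\ldots,A_h\in\mathcal{A}$, if $A_0\setminus(A_1\cup\cdots\cup A_h)$ is contained in $R$ or in $V\setminus R$, then it has at most $(h+1)\beta$ elements.
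Indeed, a uniformly random $R$ violates this with probability at most $\sum_{h\ge0}|\mathcal{A}|^{h+1}\cdot2\cdot2^{-(h+1)\beta}\le2/3$.

Let $g_1(S)$ be the least price of a cover of $S$, where each $A\in\mathcal{A}$ is available at price $\beta+|A|$ and $R$ is available at price $2\beta$.
Define $g_2$ in the same way with $V\setminus R$.
A cover of $S$ covers every subset of $S$, and two covers can be united, so both functions are nondecreasing and subadditive.

Let $A_0\in\mathcal{A}$.
A cover of $A_0$ by members of $\mathcal{A}$ alone costs at least $\beta+|A_0|$.
A cover by $R$ and $A_1,\ldots,A_h$ costs at least
\[
2\beta+h\beta+\bigl(|A_0|-(h+1)\beta\bigr)=\beta+|A_0|.
\]
Hence $g_1(A_0)=\beta+|A_0|$, and likewise for $g_2$.
All answers are thus consistent with $(g_1,g_2)$.
The output has load greater than $n/2$, while $\opt\le2\beta$.

For the converse, split $V$ into $O(n/\ln n)$ groups of size at most $\lceil\ln n\rceil$, and solve each group exactly by the dynamic program of \S3.1.
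Each group adds at most $\opt$ to the cost of each machine.
\end{proof}

\section{Application to routing costs}

In the multi-robot routing problem of \cite{NK19}, robot $j$ pays $MST_j(S)$, the length of a minimum spanning tree on its root and its targets $S$ in a metric.
This function is subadditive \cite[Lemma 1]{NK19} but need not be nondecreasing, so the curvature theorem of \cite{NK19} does not apply to it.

Doubling the tree and taking shortcuts shows that $MST_j(A)\le2\,MST_j(S)$ for $A\subseteq S$.
Now let $g_j=MST_j+h_j$, where each robot may have its own metric, and $h_j$ is any nondecreasing subadditive processing cost given by value queries.
Then $g_j(A)\le2g_j(S)$ for $A\subseteq S$, so $\hopt\le2\,\opt$.
Theorem \ref{th:main} gives the factor $2C\sqrt{n/\ln n}$ in randomized polynomial time.
For pure tree costs in a common metric, the constant-factor algorithm of Even \textit{et al.}~\cite{EGKRS04} remains preferable.

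\section{Concluding remarks}

With value queries, the optimal polynomial-time factor for the nondecreasing SALB is $\Theta(\sqrt{n/\ln n})$ for randomized algorithms and $\Theta(n/\ln n)$ for deterministic ones.
Our results are asymptotic: the constant $C$ and the degree of the running time are large, and we have not evaluated the algorithm experimentally.
Finding a practical algorithm with the same guarantee is left open.

\section*{Supplementary Material}

\subsection*{A.1 \ Subadditivity of the function $h_R$}

We verify the properties of the function \eqref{eq:hard} used in Theorem \ref{th:rand}.
If $|S|\le\beta$, then $\bigl||S|-2|S\setminus R|\bigr|\le\beta$.
The median is then $|S|$, and $h_R(S)=4|S|$.
If $|S|\ge\beta$, adding an element leaves the first term unchanged and raises each argument of the median by an amount in $[0,2]$.
Hence all marginal costs lie in $[0,4]$, and $h_R$ is nondecreasing.

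Let $S,S'\subseteq V$.
If one of them, say $S'$, has at most $\beta$ elements, then
$h_R(S\cup S')\le h_R(S)+4|S'|=h_R(S)+h_R(S')$.
Otherwise, note that every $A$ with $|A|\ge\beta$ satisfies
$2|A\setminus R|+2\beta\le h_R(A)\le2|A\setminus R|+4\beta$.
Therefore
\[
h_R(S\cup S')\le2|S\setminus R|+2|S'\setminus R|+4\beta\le h_R(S)+h_R(S').
\]

\end{document}
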